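# Multiplier Rules without the Fixed Point Condition in Multiobjective Optimization with Variable Ordering Structures

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we derive multiplier rules for nondominated solutions of constrained set-valued problems with closed-graph variable ordering structures in Asplund spaces. The cost and the constraint satisfy the usual closedness, normal compactness, and qualification assumptions. Our first rule strengthens a theorem of Bao (2014). It needs no fixed point condition, only weak forms of asymptotic closedness and normal compactness that follow from his hypotheses. In finite-dimensional image spaces it covers every convex-cone-valued structure that is lower semicontinuous at the reference value and whose cone $C$ there is not a subspace. For this class we show that a multiplier can always be found in the dual cone of $C$ if and only if $C$ is a ray or has codimension at most one. The same criterion decides whether Bao's conclusion holds without his asymptotic closedness and fixed point conditions. For the remaining cones, the dual cone rule holds for Lipschitz structures and can fail under every weaker concave modulus of continuity.

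**Keywords** Set-valued and variational analysis · Variable ordering structures · Nondominated solutions · Multiplier rules · Generalized differentiation

**Mathematics Subject Classification (2010)** 49J52 · 49J53 · 90C29 · 90C46

## 1 Introduction

The extremal principle of variational analysis [11] yields a relation between normals to two sets that can be pushed apart. In vector optimization with a fixed cone, the push is a translation along the cone. When the cone moves with the point, a suitable translation need not exist. This paper studies the necessary conditions that remain valid in that situation.

We deal with the problem
$$\text{nondominate}\quad F(x)\quad\text{subject to}\quad x\in\Omega\quad\text{with respect to}\quad \mathbf D,\tag{P}$$
where $F:X\rightrightarrows Z$, $\Omega\subset X$, and the ordering structure $\mathbf D:Z\rightrightarrows Z$ satisfies $0\in\mathbf D(z)$ for all $z$. Its upper and lower level-set mappings are
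$$\mathbf P(z):=z+\mathbf D(z),\qquad \mathbf L(y):=\mathbf P^{-1}(y)=\{z\mid y\in z+\mathbf D(z)\}.$$
Note that $y\in \mathbf L(y)$. The set of feasible pairs is $S:=\{(x,z)\in\operatorname{gph}F\mid x\in\Omega\}$. The following notion goes back to Yu [14].

**Definition 1** (Nondominated solutions) A pair $(\bar x,\bar z)\in S$ is a *nondominated solution* of (P) if $F(\Omega)\cap\mathbf L(\bar z)=\{\bar z\}$.

We keep the following assumptions of [1], jointly called (H). The terminology is recalled in Section 2.

- (H1) $X$ and $Z$ are Asplund, $\operatorname{gph}\mathbf D$ is closed, and $\operatorname{gph}F$ and $\Omega$ are closed around $(\bar x,\bar z)$ and $\bar x$.
- (H2) $\Omega$ is SNC at $\bar x$, or $F$ is PSNC at $(\bar x,\bar z)$.
- (H3) $D_M^*F(\bar x,\bar z)(0)\cap(-N(\bar x;\Omega))=\{0\}$.

The set of *multipliers* is
$$\Lambda:=\{w^*\in Z^*\setminus\{0\}\mid 0\in D_N^*F(\bar x,\bar z)(w^*)+N(\bar x;\Omega)\}.$$
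Bao [1, Theorem 1] proved that a nondominated solution satisfies
$$\Lambda\cap\operatorname{rge}D_N^*\mathbf P(\bar z,\bar z)\ne\emptyset\tag{1}$$
under (H) and three conditions on the ordering structure:

- (A) (asymptotic closedness) there are $(b_k,c_k)\to0$ with $\operatorname{gph}\mathbf P+(b_k,c_k)\subset\operatorname{gph}\mathbf P\setminus\{(\bar z,\bar z)\}$;
- (B) (normal compactness) $\mathbf P$ is SNC at $(\bar z,\bar z)$;
- (C) (fixed point condition) $\operatorname{Ker}D_N^*\mathbf P(\bar z,\bar z)=\{0\}$.

Condition (A) forces all the sets $\mathbf D(z)$ to share a nonzero vector; see Remark 1. The other work closest to ours is the following.

– Bao and Mordukhovich [3] treat convex cones with a common nonzero vector. Durea, Strugariu, and Tammer [8] argue through the incompatibility of openness and optimality. So do Durea, Günther, Strugariu, and Tammer [7], for approximate solutions and with a common direction.

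– Eichfelder and Ha [9] use scalarization for Bishop–Phelps cones. Bao, Huerga, Jiménez, and Novo [2] use nonlinear scalarization for vector-valued costs, and they also treat domination sets with trivial intersection.

– Mordukhovich, Treiman, and Zhu [12] and Cuong, Kruger, and Thao [6] handle general preferences through families of sets that miss the feasible image exactly. For level sets this is secured by transitivity-type assumptions.

– Bressan [5] found two closed sets in $\mathbb R^4$ that meet only at the origin, although a Boltyanskii cone to one and the Clarke tangent cone to the other are strongly transversal. Sussmann [13] drew consequences for the maximum principle. Our counterexample is of this type.

We prove three theorems, all under (H).

Theorem 1 drops (C) and replaces (A) and (B) by conditions on the sets $\mathbf L(y)$. Under (A)–(C) these conditions hold and the conclusion implies (1), so Bao's theorem is a special case.

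Theorem 2 concerns convex-valued structures that are approximated from inside by a normally compact convex cone $C$ other than a subspace. It gives a multiplier in the dual cone of $C$ in four cases: $C$ has codimension at most one, $C$ is a ray, $\mathbf D$ is Lipschitz-like, or $\Omega$ is convex and $F$ is convex or smooth.

Theorem 3 shows that, in finite dimensions, the dimension restrictions and the Lipschitz assumption are sharp. For lower semicontinuous convex-cone-valued structures with $\mathbf D(\bar z)$ not a subspace, it follows that (1) needs none of (A)–(C) with at most three objectives, and may fail with four. To our knowledge, these results are new.

Section 2 collects the tools. Section 3 contains Theorem 1 and its comparison with [1], and Section 4 contains Theorems 2 and 3.

We write $\mathbb B$ for closed unit balls and use the maximum norm on products. For a cone $C$, we put $C^+:=\{w^*\mid\langle w^*,c\rangle\ge0\ \forall c\in C\}$. The dimension and codimension of $C$ are those of its span.

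## 2 Tools of Variational Analysis

We follow [11]. The regular normal cone $\hat N(a;A)$ consists of all $a^*$ with $\langle a^*,u-a\rangle\le o(\|u-a\|)$ for $u\in A$. The limiting cone $N(\bar a;A)$ consists of the weak\* limits of sequences $a_k^*\in\hat N(a_k;A)$ with $a_k\to\bar a$. The normal coderivative is
$$D_N^*F(\bar x,\bar z)(z^*):=\{x^*\mid(x^*,-z^*)\in N((\bar x,\bar z);\operatorname{gph}F)\}.$$
The mixed coderivative $D_M^*F$ is defined in the same way, with norm convergence required of the $Z^*$-components.

A set is *SNC* at $\bar a$ if every weak\* null sequence of regular normals at points tending to $\bar a$ is norm null. A mapping is SNC if its graph is. It is *PSNC* if, for such normals $(x_k^*,z_k^*)$ to its graph, $x_k^*\xrightarrow{w^*}0$ and $\|z_k^*\|\to0$ imply $\|x_k^*\|\to0$.

We call $F$ *Lipschitz-like* around $(\bar x,\bar z)$ with modulus $\ell$ if $F(x)\cap U\subset F(x')+\ell\|x-x'\|\mathbb B$ for a neighborhood $U$ of $\bar z$ and all $x,x'$ near $\bar x$. We call $\mathbf D$ *lower semicontinuous* (l.s.c.) at $z$ if $\operatorname{dist}(d;\mathbf D(z'))\to0$ as $z'\to z$ for every $d\in\mathbf D(z)$.

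Let $\Theta:W\rightrightarrows Z$ be defined on a metric space, with $\bar z\in\Theta(\bar s)$. Consider sequences $w_k^*\in\hat N(z_k;\Theta(s_k))$ with $(s_k,z_k)\to(\bar s,\bar z)$. Their weak\* limits form the *imagely normal cone* $N_+(\bar z;\Theta(\bar s))$. The mapping $\Theta$ is *ISNC* at $(\bar s,\bar z)$ if every weak\* null sequence of this kind is norm null [12]. This is automatic when $\dim Z<\infty$.

We use Kakutani's fixed point theorem, the weak\* sequential compactness of dual balls of Asplund spaces, and the following three results.

- (T1) (Ekeland's principle) Let $\varphi$ be l.s.c. and bounded below on a complete metric space, let $\varphi(a)<\infty$, and let $\lambda>0$. Then some $\hat a$ with $\lambda d(a,\hat a)\le\varphi(a)-\varphi(\hat a)$ minimizes $\varphi+\lambda d(\cdot,\hat a)$.
- (T2) (Fuzzy sum rule [11, Theorem 2.33]) Let a convex continuous $\varphi$ have a local minimum at $a$ over a locally closed subset $A$ of an Asplund space. For each $\varepsilon>0$ there are $a_1$ and $a_2\in A$ within $\varepsilon$ of $a$ with $0\in\partial\varphi(a_1)+\hat N(a_2;A)+\varepsilon\mathbb B$.
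- (T3) (Coderivative criterion [11, Theorem 4.10]) A closed-graph mapping between Asplund spaces is Lipschitz-like around a point of its graph if it is PSNC there and its mixed coderivative maps $0$ to $\{0\}$.

The next lemma is the familiar passage from a dual condition to transversality, made uniform in a parameter; compare [6, 12].

**Lemma 1** (Uniform transversality) *Assume* (H). *Let $\Theta$ be closed-valued and ISNC at $(\bar s,\bar z)$, and suppose that $\Lambda\cap N_+(\bar z;\Theta(\bar s))=\emptyset$. Then there are $\kappa\ge1$ and $r>0$ with the following property. If $s\in W$, $(x,z)\in S$, and $u\in\Theta(s)$ lie within $r$ of $\bar s$, $(\bar x,\bar z)$, and $\bar z$, respectively, then some $(x',z')\in S$ satisfies*
$$z'\in\Theta(s),\qquad\|(x',z')-(x,z)\|\le\kappa\|z-u\|.$$

*Proof* Suppose that for each $k$ the property fails with $\kappa=k$ and $r=k^{-2}$ at some $s_k$, $(x_k,z_k)$, $u_k$. Put $\rho_k:=\|z_k-u_k\|$, so that $0<k\rho_k\le2/k$. The sets $\operatorname{gph}F$ and $A_k:=\Omega\times\Theta(s_k)$ have no common point within $k\rho_k$ of $(x_k,z_k)$. We intersect both with a fixed small closed ball around $(\bar x,\bar z)$ to make them closed.

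Apply (T1) with $\lambda=1/k$ to $\|a-b\|$ on $\operatorname{gph}F\times A_k$, starting from $((x_k,z_k),(x_k,u_k))$. The resulting point $(\hat a_k,\hat b_k)$ is within $k\rho_k$ of the starting point, so $\hat a_k\neq\hat b_k$. Near it, the subgradients of $\|a-b\|$ have the form $(\xi^*,-\xi^*)$ with $\|\xi^*\|=1$. Hence (T2) provides regular normals $(x_k^*,-v_k^*)$ to $\operatorname{gph}F$ and $(u_k^*,w_k^*)$ to $A_k$, at points tending to $(\bar x,\bar z)$, such that
$$\|x_k^*+u_k^*\|+\|w_k^*-v_k^*\|\to0,\qquad\|x_k^*\|+\|v_k^*\|\to1 .$$
Along a subsequence, $(x_k^*,w_k^*)\xrightarrow{w^*}(x^*,w^*)$. Then $w^*\in N_+(\bar z;\Theta(\bar s))$ and $x^*\in D_N^*F(\bar x,\bar z)(w^*)\cap(-N(\bar x;\Omega))$, so $w^*=0$ by hypothesis. The ISNC property gives $\|w_k^*\|\to0$, and thus $\|v_k^*\|\to0$. Now (H3) gives $x^*=0$ and (H2) gives $\|x_k^*\|\to0$, a contradiction. □

## 3 Necessary Nondomination Conditions via Lower Level Sets

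We ask that a shifted lower level set miss $\bar z$ and lie in $\mathbf L(\bar z)$ up to an error that is small compared with its distance from $\bar z$.

**Definition 2** (Weak asymptotic closedness) The structure $\mathbf D$ is *weakly asymptotically closed* at $\bar z$ if for every $\varepsilon>0$ there are $b\in\varepsilon\mathbb B$ and $y\in\bar z+\varepsilon\mathbb B$ such that $M:=b+\mathbf L(y)$ satisfies $\rho:=\operatorname{dist}(\bar z;M)>0$ and
$$\operatorname{dist}(z;\mathbf L(\bar z))\le\varepsilon\rho\quad\text{for all }z\in M\text{ with }\|z-\bar z\|\le\rho/\varepsilon.\tag{2}$$

Since $b+y\in M$, we always have $\rho\le2\varepsilon$.

**Proposition 1** (Sufficient conditions) *A closed-graph structure $\mathbf D$ is weakly asymptotically closed at $\bar z$ in each of the following cases.*

(i) *Condition* (A) *holds.*

(ii) *The space $Z$ is finite-dimensional, the values of $\mathbf D$ are convex cones, $\mathbf D$ is l.s.c. at $\bar z$, and $\mathbf D(\bar z)$ is not a subspace. In this case one can take $y=\bar z$.*

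*Proof* (i) By (A), the closed set $M=b_k+\mathbf L(\bar z-c_k)$ lies in $\mathbf L(\bar z)\setminus\{\bar z\}$. Thus $\rho>0$ and the distance in (2) is zero.

(ii) We first show that, at any point $z$ where $\mathbf D$ is l.s.c.,
$$t^{-1}(\mathbf L(z)-z)\to-\mathbf D(z)\quad\text{as }t\downarrow0\tag{3}$$
in the Painlevé–Kuratowski sense. Indeed, $z-td\in\mathbf L(z)$ means that $d\in\mathbf D(z-td)$. Closedness of the graph therefore places the outer limit in $-\mathbf D(z)$. Conversely, let $K$ be a closed ball of positive radius centered at a point of $\mathbf D(z)$. For small $t$, the mapping $d\mapsto\mathbf D(z-td)\cap K$ has nonempty convex values on $K$ and a closed graph. By Kakutani's theorem it has a fixed point, which proves (3).

Now let $\bar z=0$, put $C:=\mathbf D(0)$, and choose $e\in C\setminus(-C)$. For $M_t:=-te+\mathbf L(0)$, relation (3) gives $t^{-1}M_t\to-e-C$. This limit lies in $-C$ and does not contain $0$. Convergence of closed sets in finite dimensions implies uniform convergence of their distance functions on bounded sets. Consequently $t^{-1}\operatorname{dist}(0;M_t)$ has a positive limit, and for every $R>0$,
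$$\sup\{\operatorname{dist}(z;\mathbf L(0))\mid z\in M_t,\ \|z\|\le Rt\}=o(t).$$
This gives (2) for small $t$. □

*Remark 1* (Common directions) Applying (A) to the points $(z,z)$ shows that $c_k-b_k\in\mathbf D(z)$ for every $z$. Moreover $c_k\ne b_k$, for otherwise the point $(\bar z-b_k,\bar z-b_k)$ would be shifted onto $(\bar z,\bar z)$. So (A) excludes every structure with $\bigcap_z\mathbf D(z)=\{0\}$.

**Theorem 1** (Necessary nondomination condition without the fixed point condition) *Let $(\bar x,\bar z)$ be a nondominated solution of* (P), *and assume* (H). *If $\mathbf D$ is weakly asymptotically closed at $\bar z$ and $\mathbf L$ is ISNC at $(\bar z,\bar z)$, then*
$$\Lambda\cap N_+(\bar z;\mathbf L(\bar z))\neq\emptyset.\tag{4}$$

*Proof* Suppose not. The mapping $\Theta(b,y):=b+\mathbf L(y)$ is ISNC at $((0,\bar z),\bar z)$ and has the same imagely normal cone as $\mathbf L$. Take $\kappa$ and $r$ from Lemma 1. Fix $\varepsilon>0$ with $2\kappa\varepsilon<1$ and $6\kappa\varepsilon\le r$, and take $M$ and $\rho$ from Definition 2.

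Choose $u\in M$ with $\|u-\bar z\|\le2\rho$. Lemma 1, applied to $(\bar x,\bar z)$ and $u$, gives $(x,z)\in S$ with $z\in M$ and
$$\rho\le\|z-\bar z\|\le\|(x,z)-(\bar x,\bar z)\|\le2\kappa\rho\le\min\{\rho/\varepsilon,\,4\kappa\varepsilon\}.$$
By (2) there is $u'\in\mathbf L(\bar z)$ with $\|z-u'\|\le2\varepsilon\rho$, and then $\|u'-\bar z\|\le r$. Apply Lemma 1 again, now to $(x,z)$, $u'$, and the parameter $(0,\bar z)$. We obtain $(x',z')\in S$ with $z'\in\mathbf L(\bar z)$ and $\|z'-z\|\le2\kappa\varepsilon\rho<\rho$. Hence $z'\ne\bar z$, contrary to nondomination. □

The second use of Lemma 1 turns an approximate common point into an exact one, as in the nonseparation argument of [4]. We now compare (4) with (1).

**Proposition 2** (Comparison of multiplier sets) *Let $Z$ be Asplund and $\operatorname{gph}\mathbf D$ be closed. If* (B) *and* (C) *hold, then $\mathbf L$ is ISNC at $(\bar z,\bar z)$ and*
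$$N_+(\bar z;\mathbf L(\bar z))\subset\operatorname{rge}D_N^*\mathbf P(\bar z,\bar z).$$

*Proof* By (B), (C), and (T3), the mapping $\mathbf L=\mathbf P^{-1}$ is Lipschitz-like around $(\bar z,\bar z)$ with some modulus $\ell$. Let $w_k^*\in\hat N(z_k;\mathbf L(y_k))$ with $(z_k,y_k)\to(\bar z,\bar z)$ and $w_k^*\xrightarrow{w^*}w^*$, and put $m:=\sup_k\|w_k^*\|$.

Let $k$ be large. For $(z,y)\in\operatorname{gph}\mathbf P$ close to $(z_k,y_k)$, choose $z'\in\mathbf L(y_k)$ with $\|z-z'\|\le\ell\|y-y_k\|$. Then
$$\langle w_k^*,z-z_k\rangle\le k^{-1}\|z'-z_k\|+m\ell\|y-y_k\|\le k^{-1}\|z-z_k\|+(m+1)\ell\|y-y_k\|.$$
By (T2), there are regular normals $(\tilde w_k^*,-z_k^*)$ to $\operatorname{gph}\mathbf P$, at points tending to $(\bar z,\bar z)$, with $\|\tilde w_k^*-w_k^*\|\le2/k$ and $\{z_k^*\}$ bounded. Along a subsequence $z_k^*\xrightarrow{w^*}z^*$, so $w^*\in D_N^*\mathbf P(\bar z,\bar z)(z^*)$.

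If $w^*=0$, then $z^*=0$ by (C), and (B) gives $\|w_k^*\|\to0$ along the subsequence. This applies to every subsequence, so $\mathbf L$ is ISNC. □

Theorem 1 and Propositions 1(i) and 2 together contain [1, Theorem 1].

*Remark 2* (An extremal system of multifunctions) The paper [1] ends by asking for an extremal system of multifunctions that yields a nontrivial necessary nondomination condition. Under (A), the mappings $S_1\equiv\operatorname{gph}F$ and $S_2(b,y):=\Omega\times(b+\mathbf L(y))$ form such a system. At the parameters $(b_k,\bar z-c_k)$ their values are disjoint, and the distance from $(\bar x,\bar z)$ to the second one is at most $\|b_k-c_k\|$. The corresponding condition is (4).

*Example 1* Let $\bar z=0$.

(a) For $Z=\mathbb R$, let $\operatorname{gph}\mathbf P$ be the complement of the cusp $\{(z,y)\mid z>0,\ |y|<\min\{z^2,z/2\}\}$. Condition (A) holds with $(b_k,c_k)=(-1/k,0)$. The limiting normal cone at the origin is $\{0\}\times\mathbb R$, so (C) fails and (1) is false for every problem. However, $\mathbf L(y)=(-\infty,\sqrt{|y|}\,]$ for small $y$, and Theorem 1 gives a multiplier $w^*>0$.

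(b) For $Z=\mathbb R^2$, let $\mathbf D(z):=\mathbb R_+(1,-\sqrt[3]{z_2})$. Condition (A) fails by Remark 1. For $a>0$, the vector $((a,0),-(a,1))$ is normal to $\operatorname{gph}\mathbf P$ at the point with $z=(0,a^3)$ and $y=z+3a^2(1,-a)$. Letting $a\downarrow0$ shows that (C) fails as well. Theorem 1 applies by Proposition 1(ii).

**Corollary 1** (Convex cones in finite dimensions) *Let $(\bar x,\bar z)$ be a nondominated solution of* (P). *Assume* (H) *and the hypotheses of Proposition* 1(ii). *Then there is $w^*\in\Lambda\cap N(\bar z;\mathbf L(\bar z))$. Moreover:*

(i) *if* (C) *holds, then so does* (1);

(ii) *if the relation $z\in\mathbf L(y)$ is transitive and $\mathbf D$ is l.s.c. at all points near $\bar z$, then $w^*\in\mathbf D(\bar z)^+$.*

*Proof* The constant structure $\bar z-\mathbf L(\bar z)$ has the lower level sets $y-\bar z+\mathbf L(\bar z)$, whose imagely normal cone is $N(\bar z;\mathbf L(\bar z))$. The pair $(\bar x,\bar z)$ is nondominated for this structure. The structure is weakly asymptotically closed, because Proposition 1(ii) uses only $y=\bar z$. Theorem 1 now gives $w^*$, and Proposition 2 gives (i).

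In case (ii), $\mathbf L(z)\subset\mathbf L(\bar z)$ for every $z\in\mathbf L(\bar z)$. By (3), $\hat N(z;\mathbf L(\bar z))\subset\mathbf D(z)^+$ for such $z$ near $\bar z$. Lower semicontinuity at $\bar z$ allows us to pass to the limit. □

## 4 Multipliers in the Dual of the Ordering Cone

For a constant cone $C$, the classical rule is $\Lambda\cap C^+\neq\emptyset$. This section examines when that rule persists for variable structures, without transitivity.

We call a closed convex cone $C\subset Z$ an *inner cone* of $\mathbf D$ at $\bar z$ if
$$\sup_{c\in C\cap\mathbb B}\operatorname{dist}(c;t^{-1}\mathbf D(z))\to0\quad\text{as }t\downarrow0,\ z\to\bar z.\tag{5}$$
Suppose that $\dim Z<\infty$ and that $\mathbf D$ is convex-valued and l.s.c. at $\bar z$. Then $C=\operatorname{cl}\operatorname{cone}\mathbf D(\bar z)$ is an inner cone. To see this, cover $C\cap\mathbb B$ by finitely many small balls with centers $\lambda_id_i$, where $\lambda_i\ge0$ and $d_i\in\mathbf D(\bar z)$, and use $t\lambda_i\mathbf D(z)\subset\mathbf D(z)$ for small $t$.

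**Theorem 2** (Dual cone rule) *Let $(\bar x,\bar z)$ be a nondominated solution of* (P), *assume* (H), *and let $\mathbf D$ be convex-valued. Let $C$ be an inner cone of $\mathbf D$ at $\bar z$ that is not a subspace. Suppose that $V:=\operatorname{span}C$ is closed and of finite codimension, and that $C$ has nonempty interior in $V$; this is automatic if $\dim Z<\infty$. Then*
$$\Lambda\cap C^+\ne\emptyset\tag{6}$$
*in each of the following cases:*

(a) *$C$ has codimension at most one;*

(b) *$C$ is a ray;*

(c) *$\mathbf D$ is Lipschitz-like around $(\bar z,0)$;*

(d) *$\Omega$ is convex, and $F$ either has a convex graph or is single-valued and strictly differentiable at $\bar x$.*

*Proof* Let $(\bar x,\bar z)=(0,0)$ and suppose that (6) fails. Write $Z=V\oplus Y$ and $z=z_V+z_Y$, and use the equivalent norm $\max\{\|z_V\|,\|z_Y\|\}$. Fix $e$ with $e+2\mathbb B_V\subset C$.

*Step 1: Openness.* Every $w^*\in C^+$ satisfies $2\|w^*|_V\|\le\langle w^*,e\rangle$. Since $\dim Y<\infty$, the mapping $\Theta(s):=s-C$ is ISNC at $(0,0)$. Its imagely normal cone is $C^+$. Lemma 1 with $u=s=z+h$ gives $\kappa\ge1$ and $r>0$ such that $S\cap r\mathbb B$ is closed and the following holds.

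(O) For $\xi=(x,z)\in S\cap r\mathbb B$ and $h\in r\mathbb B$, there is $\xi'=(x',z')\in S$ with $z'\in z+h-C$ and $\|\xi'-\xi\|\le\kappa\|h\|$. In particular, $z'_Y=z_Y+h_Y$.

We shall apply (T1) with $\lambda=1/(2\kappa)$. From the point that it provides, a move of length at most $\kappa\|h\|$ cannot lower the function by more than $\|h\|/2$.

In case (c) we replace $\mathbf D$ by $\theta\mathbf D\subset\mathbf D$ with a small $\theta>0$. This preserves nondomination and (5), and it makes the Lipschitz-like modulus at most $1/(8\kappa)$.

*Step 2: Slices of $\mathbf D$.* Let $y_0,\dots,y_m$ be the vertices of a simplex in $Y$ containing $\mathbb B_Y$. Put
$$\eta:=\frac1{128\kappa^2},\qquad R:=2+\kappa\big(\|e\|+\max_i\|y_i\|\big),\qquad C_t:=\{v\in V\mid\|v\|\le Rt,\ v+t\mathbb B_V\subset C\}.$$
Since $C\ne V$, we have $0\notin C_t$. We claim that, for small $t>0$, the compact convex set
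$$\Phi(z,v):=\{y\in Y\mid\|y\|\le\eta t,\ v+y\in\mathbf D(z)\}$$
is nonempty whenever $\|z\|\le Rt$ and $v\in C_t$.

The set $K:=\{d_V\mid d\in\mathbf D(z),\ \|d_Y\|\le\eta t\}$ is convex, and it is closed because $\dim Y<\infty$. By (5), $v+t\mathbb B_V\subset K+\eta t\mathbb B_V$. As $\eta<1$, no functional strictly separates $v$ from $K$. Hence $v\in K$, which proves the claim.

The mapping $\Phi$ has a closed graph. Write $\Phi(z):=\Phi(z,-z_V)$. To contradict nondomination, it suffices to find $(x,z)\in S$ with
$$-z_V\in C_t\quad\text{and}\quad -z\in\mathbf D(z).\tag{7}$$
The second relation holds in particular if $-z_Y\in\Phi(z)$.

From now on $t$ is small. Property (O) with $\xi=0$ and $h=-te$ gives $\xi_t=(x_t,z_t)\in S$ with $\|\xi_t\|\le\kappa\|e\|t$ and $z_t\in-te-C\subset V$. Thus $-z_t+t\mathbb B_V\subset C_t$. On the closed set $S_t:=S\cap(\xi_t+t\mathbb B)$ we therefore have $-z_V\in C_t$ and $\Phi(z)\ne\emptyset$.

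*Step 3: Case* (a). If $Y=\{0\}$, then $\xi_t$ satisfies (7). Let $Y=\mathbb R$, and suppose that no point of $S_t$ satisfies (7). Then $S_t$ is the disjoint union of the sets $S^-$ and $S^+$ on which the interval $z_Y+\Phi(z)$ is negative and positive, respectively. Both are open in $S_t$, because $\Phi$ has a closed graph and values in a fixed compact set. Hence both are closed.

By symmetry we may assume that $\xi_t\in S^-$. On $S^-$ we have $-z_Y>-\eta t$. Apply (T1) to $-z_Y$ on $S^-$, starting from $\xi_t$. It gives $\hat\xi$ with $\|\hat\xi-\xi_t\|\le2\kappa\eta t<t$. For a small positive $h\in Y$, the point that (O) provides from $\hat\xi$ lies in $S^-$ and lowers $-z_Y$ by $h$. This is impossible.

*Step 4: Case* (b). Now $\dim Z<\infty$ and $C=\mathbb R_+e_0$ with $\|e_0\|=1$, so $te_0\in C_t$. The mapping $y\mapsto-\Phi(-te_0+y,te_0)$ has a fixed point $\bar y$ in $\eta t\mathbb B_Y$. The vector $p:=-te_0+\bar y$ satisfies $-p\in\mathbf D(p)$. It remains to prove that $p\in F(\Omega)$.

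On the cone $Q:=\{-\tau e_0+y\mid y\in Y,\ \tau\ge\kappa\|y\|\}$, define $\psi(-\tau e_0+y):=\tau+\|y\|$. Then $p\in Q$ and $\psi(p)\le2t$. Apply (T1) to $\psi(p-z)$ on $\{(x,z)\in S\cap r\mathbb B\mid p-z\in Q\}$, starting from the origin. We get $\hat\xi=(\hat x,\hat z)$ with $\|\hat\xi\|\le4\kappa t<r$. Write $p-\hat z=-\tau e_0+y$, and let $\delta>0$ be small.

If $y\ne0$, use (O) with $h=\delta y$. Then
$$p-z'=-(\tau-\sigma)e_0+(1-\delta)y\quad\text{with}\quad0\le\sigma\le\kappa\delta\|y\|.$$
If $y=0$ and $\tau>0$, use (O) with $h=-\delta e_0$. Then $p-z'=-(\tau-\sigma)e_0$ with $\delta\le\sigma\le\kappa\delta$. In both cases $p-z'\in Q$ and $\psi$ drops by at least $\|h\|$, which is impossible. Hence $\hat z=p$, and $\hat\xi$ satisfies (7).

*Step 5: Case* (c). Apply (T1) to $\|z_Y+y\|$ on the closed set
$$E:=\{(x,z,y)\in S_t\times Y\mid-z_V+y\in\mathbf D(z)\},$$
starting from $(\xi_t,y_t)$ with $y_t\in\Phi(z_t)$. The resulting point $(\hat x,\hat z,\hat y)$ lies within $2\kappa\eta t\le t/4$ of the starting point, so $\|\hat y\|\le3\kappa\eta t$. If $\hat z_Y+\hat y=0$, then (7) holds.

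Otherwise put $h:=-\delta(\hat z_Y+\hat y)$ with a small $\delta>0$, and take $\xi'\in S_t$ from (O). By the Lipschitz-like property, there are $v'\in V$ and $y'\in Y$ such that $v'+y'\in\mathbf D(z')$ lies within $\|h\|/8$ of $-\hat z_V+\hat y$. Then $\|v'+z_V'\|\le2\kappa\|h\|$ and $\|v'+z_t\|\le t/2$. Put
$$\sigma:=4\kappa\|h\|/t\le1,\qquad v'':=v'-\sigma^{-1}(v'+z_V').$$
We have $v''\in-z_t+t\mathbb B_V\subset C_t$, so we may choose $y''\in\Phi(z',v'')$. Let $\tilde y:=(1-\sigma)y'+\sigma y''$. Since $(1-\sigma)v'+\sigma v''=-z_V'$ and $\mathbf D(z')$ is convex, $(\xi',\tilde y)\in E$. Moreover,
$$\|\tilde y-\hat y\|\le\|h\|/8+4\kappa\eta t\,\sigma=\|h\|/4 .$$
This move has length at most $\kappa\|h\|$ and lowers $\|z_Y+y\|$ by at least $3\|h\|/4$, which is impossible.

*Step 6: Case* (d). Here we use the classical simplex argument. By (O), there are $(x_i,z_i)\in S$ of norm at most $(R-2)t$ with $z_i\in t(y_i-e)-C$. For $y\in t\mathbb B_Y$, write $y=t\sum\lambda_iy_i$ in barycentric coordinates and put $x(y):=\sum\lambda_ix_i\in\Omega$. Put $z(y):=\sum\lambda_iz_i$ if $\operatorname{gph}F$ is convex, and $z(y):=F(x(y))$ otherwise.

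Then $(x(y),z(y))\in S$ depends continuously on $y$. For small $t$ we have $\|z(y)-\sum\lambda_iz_i\|\le t/2$, by differentiability in the second case. Consequently
$$\|z(y)\|\le Rt,\qquad-z(y)_V\in C_t,\qquad\|y-z(y)_Y\|\le t/2 .$$
The mapping $y\mapsto y-z(y)_Y-\Phi(z(y))$ sends $t\mathbb B_Y$ into itself. By Kakutani's theorem it has a fixed point, at which (7) holds. □

To show that Theorem 2 is sharp, we need plane curves that have small amplitude and are fast at every point, with controlled dependence on the amplitude. Tilting tangent planes by small rapid oscillations is an idea from the theory of the $h$-principle [10].

**Lemma 2** (Small fast curves) *There are $\gamma>0$ and a smooth function $G:\mathbb R\times(0,\infty)\to\mathbb C$ such that*
$$|G(s,\rho)|\le\rho,\qquad|\partial_\rho G(s,\rho)|\le1,\qquad|\partial_sG(s,\rho)|\ge\gamma/\rho .$$

*Proof* Let $J:=[0.3,0.4]+\mathbb Z$, so that $2J\cap J=\emptyset$. Choose a smooth real $1$-periodic function $h$ with $h'\ge1$ outside $J$. Choose a smooth $\chi\ge0$ that equals $1$ on $[-\frac12,\frac32]$ and vanishes outside $(-1,2)$. Let $\theta_l:=1$ for even $l$ and $\theta_l:=\mathrm i$ for odd $l$. With $\lambda:=-2\log_2\rho$, put
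$$G_0(s,\rho):=\sum_{l\in\mathbb Z}\theta_l\,\chi(\lambda-l)\,2^{-l/2}h(2^ls).$$
If $j\le\lambda<j+1$, only the indices $l=j-1,j,j+1$ can contribute, and they satisfy $2^{-l/2}\le2\rho$. Hence $|G_0|\le c\rho$ and $|\partial_\rho G_0|\le c$ for a constant $c$.

The two real coordinates of $\partial_sG_0$ are, in some order,
$$2^{j/2}h'(2^js)\quad\text{and}\quad\sum_{l=j\pm1}\chi(\lambda-l)2^{l/2}h'(2^ls).$$
If $2^js\notin J$, the first is at least $1/(2\rho)$. If $2^js\in J$, then $2^{j\pm1}s\notin J$. Since one of the two weights $\chi(\lambda-l)$ equals $1$, the second coordinate is then at least $1/(2\rho)$. We take $G:=G_0/c$. □

**Theorem 3** (Sharpness) *Let $C\subset\mathbb R^n$ be a closed convex cone with $2\le\dim C\le n-2$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing, with $\omega(0)=0$ and $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Then there are a compact set $\Omega\ni0$ and matrices $T(z)$, $z\in\mathbb R^n$, with*
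$$T(0)=0,\qquad T(z)^2=0,\qquad\|T(z)-T(\tilde z)\|\le4\|z-\tilde z\|+\omega(\|z-\tilde z\|),$$
*such that the following holds for $F(x):=x$ and $\mathbf D(z):=(I+T(z))C$. The origin is a nondominated solution of* (P) *and* (H) *is satisfied, but both* (1) *and* (6) *fail.*

Compared with Bressan's example [5], the construction works for every such cone and modulus, and it also controls the coderivative of $\mathbf P$.

*Proof* We use Euclidean norms. Let $V:=\operatorname{span}C$, and identify a two-dimensional subspace of $V^\perp$ with $\mathbb C$. The orthogonal projections of $z$ onto $V$ and $\mathbb C$ are denoted by $v$ and $\zeta$. Since $\dim C\ge2$, there is a unit vector $e\in V$ such that $\langle e,\cdot\rangle$ takes both signs on $C$. Thus
$$C^+\cap\mathbb Re=\{0\}.\tag{8}$$

*Step 1: Auxiliary functions.* For $r>0$, put
$$\beta(r):=\max\{\tau\in(0,1]\mid\omega(\tau)\ge\tau/r\},\qquad\varepsilon(r):=\int_0^r\!\!\int_0^\sigma\beta(\tau)\,d\tau\,d\sigma .$$
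The function $\beta$ is positive and nondecreasing, and $\varepsilon$ is $C^1$. For $0<r\le1$ we have
$$0<\varepsilon'(r)\le r,\qquad0<2\varepsilon(r)\le r^2,\qquad\tau/r\le\omega(\tau)\ \text{ for }0\le\tau\le2\varepsilon(r).\tag{9}$$
The last inequality follows from $2\varepsilon(r)\le\beta(r)$ and the concavity of $\omega$.

For $v\ne0$, let $g(v)$ and $q(v)$ be the values of $G$ and $\partial_sG$ at $(\langle e,v\rangle,\varepsilon(\|v\|))$, and put $\nu:=q/|q|$. These functions are $C^1$, and $|q(v)|\to\infty$ as $v\to0$. For $0<\|v\|\le1$ and $k\in V$,
$$|g(v)|\le\varepsilon(\|v\|),\qquad|\nabla g(v)k-q(v)\langle e,k\rangle|\le\|k\|.\tag{10}$$
On the unit ball of $V$, define $m(0):=0$ and
$$m(v):=\min\Big\{\varepsilon(\|v\|),\frac{\|v\|}{1+\|\nabla g(v)\|+\|\nabla\nu(v)\|}\Big\},\qquad\mu(v):=\min_{u\in\mathbb B_V}\{m(u)+\|u-v\|\}.$$
Then $\mu$ is $1$-Lipschitz, and $0<\mu(v)\le m(v)$ for $v\ne0$.

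*Step 2: The constraint set.* For $0<\|v\|\le1$, put
$$\alpha(z):=(\zeta-g(v))\overline{\nu(v)},\qquad\phi(z):=|\operatorname{Re}\alpha(z)|+|\operatorname{Im}\alpha(z)|-\mu(v).$$
The set $\Omega:=\{z\in\mathbb B\mid v=0\text{ or }\phi(z)\ge0\}$ is compact. We claim that
$$N(0;\Omega)\subset\mathbb Re.\tag{11}$$
Let $z\in\Omega$ be close to $0$ and let $z^*\in\hat N(z;\Omega)$.

Suppose first that $v=0$. The set $\mathbb B\setminus\Omega$ lies in $\{|\zeta|<\|v\|^2\}$. Hence every direction with a nonzero $\mathbb C$-component is feasible at $z$. Such directions are dense, so $z^*=0$. If $v\ne0$ and $\phi(z)>0$, then $z$ is an interior point, and again $z^*=0$.

Finally, let $v\ne0$ and $\phi(z)=0$. Then $|\zeta-g(v)|\le\mu(v)$. By (10) and $\mu\|\nabla\nu\|\le1$,
$$\big|\nabla\alpha(z)k+|q(v)|\langle e,k\rangle\big|\le3\|k\|\qquad(k\in\mathbb R^n).$$
Put $\delta:=15/|q(v)|\le1$, and choose $\sigma\in\{-1,1\}$ with $\sigma\operatorname{Re}\alpha(z)\le0$. Take a unit vector $k_0\perp e$ and let $k:=k_0+\sigma\delta e$, so that $\|k\|\le2$.

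Along $k$, the term $|\operatorname{Re}\alpha|$ increases at a rate of at least $15-6=9$. The term $|\operatorname{Im}\alpha|$ decreases at a rate of at most $6$, and $\mu$ increases at a rate of at most $2$. Hence $k$ is feasible at $z$, and $\langle z^*,k_0\rangle\le\delta\|z^*\|$. Since $\delta\to0$ as $z\to0$, this proves (11).

*Step 3: The ordering structure.* For $0<\|v\|\le1$, let $p(z)$ be the projection of $\zeta$ onto the closed disc of radius $\varepsilon(\|v\|)$ centered at $0$. Put
$$b(z):=(1-\mu(v))p(z)+\mu(v)g(v),\qquad T(z)c:=\frac{\langle v,c\rangle}{\|v\|^2}\,b(z).$$
Set $T(z):=0$ if $v=0$. If $\|v\|>1$, replace $v$ by $v/\|v\|$ in the definition. Since $b(z)\perp V$, we have $T(z)^2=0$. For $0<\|v\|\le1$ we also have $|b(z)|\le\varepsilon(\|v\|)$ and $\|T(z)\|\le\|v\|$.

For fixed $\zeta$, the local Lipschitz modulus of $b$ in $v$ is at most
$$\varepsilon'(\|v\|)+2\varepsilon(\|v\|)+\mu(v)\|\nabla g(v)\|\le3\|v\|.$$
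The derivative of $v/\|v\|^2$ has norm $\|v\|^{-2}$, and $T$ is continuous in $v$ at $v=0$. Therefore
$$T\text{ is }4\text{-Lipschitz with respect to }v.\tag{12}$$
For fixed $v$, the number $\tau:=|p(z)-p(\tilde z)|$ is at most $\min\{|\zeta-\tilde\zeta|,2\varepsilon(\|v\|)\}$. By (9),
$$\|T(z)-T(\tilde z)\|\le\tau/\|v\|\le\omega(|\zeta-\tilde\zeta|).$$
This proves the asserted estimate for $T$. Since $d\in\mathbf D(z)$ if and only if $(I-T(z))d\in C$, the graph of $\mathbf D$ is closed. The rest of (H) is immediate.

*Step 4: Nondomination.* Let $0\ne z\in\mathbb B$ satisfy $-z=c+T(z)c$ for some $c\in C$. Projecting onto $V$ gives $c=-v$, and hence $v\ne0$. Projecting onto $\mathbb C$ gives $\zeta=b(z)$. Thus $|\zeta|\le\varepsilon(\|v\|)$ and $p(z)=\zeta$. Since $\mu(v)>0$, it follows that $\zeta=g(v)$. Then $\phi(z)<0$, so $z\notin\Omega$.

*Step 5: Multipliers.* We have $\Lambda=-N(0;\Omega)\setminus\{0\}$, so (6) fails by (8) and (11). To see that (1) fails, we prove that $\operatorname{rge}D_N^*\mathbf P(0,0)\subset C^+$.

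Let $(w_k^*,-z_k^*)\to(w^*,-z^*)$ be regular normals to $\operatorname{gph}\mathbf P$ at points $(z_k,y_k)\to0$. Write $y_k=z_k+(I+T(z_k))c_k$ with $c_k\in C$, so that $c_k\to0$. Fix $c\in C$ and $\tau>0$. Replacing $z_k$ by $z_k-\tau c$ and $c_k$ by $c_k+\tau c$ shows that $(z_k-\tau c,\,y_k+\Delta_\tau)\in\operatorname{gph}\mathbf P$, where
$$\Delta_\tau:=\big(T(z_k-\tau c)-T(z_k)\big)c_k+\tau T(z_k-\tau c)c .$$
By (12) and the definition of regular normals, letting $\tau\downarrow0$ gives
$$\langle w_k^*,c\rangle\ge-\|z_k^*\|\,\|c\|\,\big(4\|c_k\|+\|T(z_k)\|\big).$$
The right-hand side tends to zero. Hence $w^*\in C^+$. □

By (11), replacing the limiting normal cone with its closed convex hull does not restore either rule. Combining the last two theorems gives the following classification.

**Corollary 2** (Exact criterion) *Let $C\subset Z=\mathbb R^n$ be a closed convex cone that is not a subspace. Consider all nondominated solutions of all problems* (P) *that satisfy* (H) *and in which $\mathbf D$ is convex-cone-valued, l.s.c. at $\bar z$, and such that $\mathbf D(\bar z)=C$. The following are equivalent:*

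(i) *$\dim C=1$ or $\dim C\ge n-1$;*

(ii) *the dual cone rule* (6) *always holds;*

(iii) *Bao's conclusion* (1) *always holds.*

*In particular, all three are true when $n\le3$.*

*Proof* Theorem 2 gives (i)⇒(ii), and Theorem 3 gives (iii)⇒(i). For (ii)⇒(iii), we show that $w^*\in D_N^*\mathbf P(\bar z,\bar z)(w^*)$ for each $w^*\in C^+$.

Let $(z_k,d_k)$ minimize $\langle w^*,d\rangle+k^2\|d\|^2+k^{-1}\|z-\bar z\|^2$ over $\operatorname{gph}\mathbf D$. The minimum is nonpositive, so $\|k^2d_k\|\le\|w^*\|$ and $z_k\to\bar z$. Every cluster point $c$ of the vectors $k^2d_k\in\mathbf D(z_k)$ lies in $C$ and satisfies $\|c\|^2\le-\langle w^*,c\rangle\le0$. Hence $k^2d_k\to0$.

The regular normals $-(2k^{-1}(z_k-\bar z),\,w^*+2k^2d_k)$ to $\operatorname{gph}\mathbf D$ therefore converge to $(0,-w^*)$. The change of variables $y=z+d$ gives $(w^*,-w^*)\in N((\bar z,\bar z);\operatorname{gph}\mathbf P)$. □

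Proposition 1(ii) rests on Kakutani's theorem, and Theorem 3 is finite-dimensional. We leave open whether Corollaries 1 and 2 have counterparts for infinite-dimensional image spaces.

## References

1. Bao, T.Q.: Extremal systems for sets and multifunctions in multiobjective optimization with variable ordering structures. Vietnam J. Math. **42**, 579–593 (2014)
2. Bao, T.Q., Huerga, L., Jiménez, B., Novo, V.: Necessary conditions for nondominated solutions in vector optimization. J. Optim. Theory Appl. (2020). doi:10.1007/s10957-020-01732-8
3. Bao, T.Q., Mordukhovich, B.S.: Necessary nondomination conditions in set and vector optimization with variable ordering structures. J. Optim. Theory Appl. **162**, 350–370 (2014)
4. Bivas, M., Krastanov, M., Ribarska, N.: On tangential transversality. arXiv:1810.01809 (2018)
5. Bressan, A.: On the intersection of a Clarke cone with a Boltyanskii cone. SIAM J. Control Optim. **45**, 2054–2064 (2007)
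6. Cuong, N.D., Kruger, A.Y., Thao, N.H.: Extremality of families of sets and set-valued optimization. arXiv:2407.20473 (2024)
7. Durea, M., Günther, C., Strugariu, R., Tammer, C.: Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure. arXiv:2503.06681 (2025)
8. Durea, M., Strugariu, R., Tammer, C.: On set-valued optimization problems with variable ordering structure. J. Glob. Optim. **61**, 745–767 (2015)
9. Eichfelder, G., Ha, T.X.D.: Optimality conditions for vector optimization problems with variable ordering structures. Optimization **62**, 597–627 (2013)
10. Eliashberg, Y., Mishachev, N.: Introduction to the h-Principle. American Mathematical Society, Providence (2002)
11. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)
12. Mordukhovich, B.S., Treiman, J.S., Zhu, Q.J.: An extended extremal principle with applications to multiobjective optimization. SIAM J. Optim. **14**, 359–379 (2003)
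13. Sussmann, H.J.: On the validity of the transversality condition for different concepts of tangent cone to a set. In: Proceedings of the 45th IEEE Conference on Decision and Control (2006)
14. Yu, P.L.: Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives. J. Optim. Theory Appl. **14**, 319–377 (1974)
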